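# Maximum Entropy Actors in an Ensemble: Tight Worst-Case Bounds on the Ensemble Size Needed to Reduce Entropy Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ensemble Actor-Critic (EAC) algorithm of Chen and Peng trains $L$ actors with an entropy bonus and lets an entropy-free Q-function choose among their proposals. We determine how large $L$ must be to win back the reward given up for entropy. Our bounds assume exact training and concern the worst case over smooth problems with $m$-dimensional actions and discount factor $\gamma$. Let the actors be Gaussian with bounded means and variances, and let the entropy measure be any nondecreasing function of the covariance determinant. If one actor has small worst-case loss $\varepsilon$, then reducing this loss below $\theta\varepsilon$, for any fixed $\theta<\gamma$, takes $\exp(\Omega(\varepsilon^{-1}\log\varepsilon^{-1}))$ actors when $m\ge2$ and $\exp(\Omega(\varepsilon^{-1}))$ actors when $m=1$. Shannon and Rényi entropy attain the first bound. Tsallis entropy of index $q>1$ needs $\exp(\Theta(\varepsilon^{-1-(m-1)(q-1)/(q+1)}))$ actors, so it is optimal only for $m=1$. For actors with unrestricted densities on a cube and a small entropy weight, we find the leading term of the loss under Shannon entropy, and show that no finite ensemble achieves the reduction under Tsallis or Rényi entropy of index above 1.

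## 1. Introduction

Maximum entropy reinforcement learning (RL) is a standard approach to continuous control (Haarnoja et al., 2018). The entropy bonus keeps an agent exploring, but it also changes the problem being solved. Even a perfectly trained agent collects less reward than an optimal one.

Chen and Peng (2019) extended this approach in two ways. They replaced Shannon entropy with general measures, notably Tsallis and Rényi entropy. They also built EAC, in which $L$ actors each propose an action and a separate network $Q_\psi$, trained without entropy, selects one. Their Proposition 4 treats Gaussian actors and unimodal critics as $L\to\infty$, and they take it to suggest that a large ensemble reaches the optimal return. The analysis is carried out for one-dimensional actions and gives no rate. They close by asking which properties make an entropy measure effective.

In this paper we show how far that guarantee can be improved, even with a free choice of entropy measure. The limit is indeed optimal for their Gaussian actors. However, the worst-case loss hardly moves until $L$ is exponential in the reciprocal of the single-actor loss. At their discount factor $\gamma=0.99$, this applies even to removing two percent of a small loss.

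Our upper bounds match the lower bounds up to constants in $\log L$, which lets us rank entropy measures. At equal single-actor loss, Tsallis entropy beats Shannon entropy for one-dimensional actions. In every higher dimension the order is reversed, and no measure in our class improves on the order achieved by Shannon entropy.

## 2. Related Work

Our question joins two lines of research, on *regularization bias* and on *selection among sampled actions*.

The loss of a single regularized policy is well understood. Bounds are known for Tsallis entropy (Lee et al., 2018) and for general convex regularizers (Geist et al., 2019). A bias of order $\alpha\log(1/\alpha)$ at entropy weight $\alpha$ is familiar from continuous control (Tang et al., 2022). Closest to our examples, Zhang et al. (2025) add states to a problem so that differences in future entropy mislead the maximum entropy policy. We use this idea too. Their work concerns one policy and Shannon entropy, whereas we must control the tails of many actors under arbitrary entropy measures.

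The equation solved by $Q_\psi$ also appears in problems with stochastic action sets (Boutilier et al., 2018) and in expected-max Q-learning (Ghasemipour et al., 2021). The latter paper proves convergence to the best policy within the support of a given proposal distribution, and bounds the loss by the expected gap of the best sample. Huang et al. (2025) relate one-step best-of-$L$ selection to the coverage of a given proposal distribution. In our setting that distribution is produced by training, and the task is to find how poor its coverage can be. The rate $L^{-2/m}$ that we use for well-spread proposals is classical (Graf and Luschgy, 2000).

Other recent work trains policies directly for a best-of-many objective (Nishimori and Parmas, 2026; Poiani et al., 2026), which EAC does not do. We know of no earlier matching bounds on the ensemble size for entropy-trained actors.

## 3. Preliminaries

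This section defines the problems and an idealized EAC in which every network is trained exactly.

### 3.1 Smooth Reinforcement Learning Problems

Fix $m\ge1$ and $\gamma\in(0,1)$. A problem has finitely many states, actions $a\in\mathbb R^m$, rewards $r(s,a)$ and transition probabilities $P(s'|s,a)$. Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. The functions $V^\pi$, $V^*$ and $Q^*$ are the usual values, without entropy. We call a problem *smooth* if the following hold in every state $s$.

- **B1.** $|r|\le1$, and $r(s,\cdot)$ has a $10$-Lipschitz gradient.
- **B2.** $Pf(s,\cdot)$ has a $10$-Lipschitz gradient whenever $|f|\le1$.
- **B3.** $Q^*(s,\cdot)$ attains its maximum over $\mathbb R^m$ at some $a^*(s)\in[-1,1]^m$.

### 3.2 An Ensemble of Maximum Entropy Actors

A *Gaussian actor* chooses in each state a mean $\mu\in[-1,1]^m$ and standard deviations $\sigma\in[0,1]^m$ for independent coordinates. As in the theoretical analysis of Chen and Peng, the variance is capped and actions are not squashed. Full covariance matrices give the same results (see Appendix D).

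An entropy measure $\mathcal H$ that is invariant under volume-preserving affine maps depends on a Gaussian only through its *volume* $v=\prod_j\sigma_j$. Up to an additive constant, the bonus $\alpha\mathcal H$ is then $-G(v)$ with $G(1)=0$. We call any nonincreasing, lower semicontinuous $G:[0,1]\to[0,\infty]$ with $G(1)=0$ and $G\not\equiv0$ a *penalty*. A penalty encodes both the measure and its weight, and may be a hard constraint.

Shannon entropy and every Rényi entropy give the penalty $G_1$, and Tsallis entropy of index $q>1$ gives $G_q$:

$$
G_1(v)=\alpha\log\frac1v,\qquad G_q(v)=\alpha c_q\,\frac{v^{1-q}-1}{q-1},\qquad c_q=q^{-m/2}(2\pi)^{-m(q-1)/2}.
$$

Thus $-vG_q'(v)=\alpha c_qv^{1-q}$ for all $q\ge1$.

The *critic* $Q_G$ solves

$$
Q_G=r+\gamma PV_G,\qquad V_G(s)=\max_{\mu,\sigma}\big\{\mathbb E\,Q_G(s,a)-G(v)\big\}.\tag{1}
$$

An actor is *trained* if it attains this maximum in every state. Given $L$ trained actors with independent proposals $a^1,\dots,a^L$, the selection network solves

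$$
Q_\psi=r+\gamma PV^e,\qquad V^e(s)=\mathbb E\max_{i\le L}Q_\psi(s,a^i).\tag{2}
$$

Both equations come from monotone $\gamma$-contractions. In particular $V^e\le V^*$, and $V^e$ is at least the value of any stationary rule for picking one of the proposals.

The *worst-case loss* $\varepsilon_L(G)$ is the supremum of $V^*(s)-V^e(s)$ over smooth problems, states, and ensembles of $L$ actors trained with $G$. For a fixed $\theta\in(0,\gamma)$, the *critical ensemble size* is

$$
L_\theta(G)=\inf\{L:\varepsilon_L(G)<\theta\,\varepsilon_1(G)\}.
$$

All constants, including those hidden in asymptotic notation, depend only on $m$, $\gamma$, $\theta$ and, where there is one, the entropic index. The positive constants $c$ and $C$ may change from line to line.

## 4. Ensemble Size for Arbitrary Entropy Measures

We begin with one actor. Define the *price* of a penalty as

$$
b(G)=\min_{0\le t\le1}\{t^2+G(t^m)\}\in(0,1].
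$$

It is the cheapest balance between action noise and lost entropy near a quadratic peak. Proposition 1 (see Appendix A for proof) shows that it determines the single-actor loss up to constants.

**Proposition 1.** *For a Gaussian actor and any penalty $G$,*

$$
\frac{\gamma}{16}\,b(G)\le\varepsilon_1(G)\le\frac{5m}{(1-\gamma)^2}\,b(G).
$$

Now put

$$
\Phi_m(x)=\begin{cases}1/x,&m=1,\\ (1/x)\log(1/x),&m\ge2.\end{cases}
$$

Our main lower bound is the following (see Appendices B and C for proof).

**Proposition 2.** *For every $\theta\in(0,\gamma)$ there is $c>0$ such that, for Gaussian actors and every penalty $G$ with $\varepsilon_1(G)\le c$,*

$$
\log L_\theta(G)\ge c\,\Phi_m\big(\varepsilon_1(G)\big).
$$

In the hard problem, the best action has $|a_1|$ near 1 and leads to states that are costly for a maximum entropy actor. Trained actors prefer to stay near $a_1=0$, with variance $O(b)$, where $b$ is the price. A useful proposal then has probability $e^{-\Omega(1/b)}$.

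The extra logarithm comes from a second coordinate. Since the penalty sees only volume, an actor widens whichever coordinate is cheapest to widen. We add a reward term under which doubling $\sigma_2$ costs only $O(b/\log(1/b))$, although raising $\sigma_2$ all the way to its cap costs too much. Cheap width is therefore always available in the second coordinate. This drives $\sigma_1^2$ down to $O(b/\log(1/b))$.

The argument never uses the shape of $G$. It therefore also applies when the members of an ensemble use different entropy measures and weights (see Appendix C for proof).

**Proposition 3.** *There is $b_0>0$ with the following property. For any $0<b_-\le b_+\le b_0$, one smooth three-state problem has a state $s_0$ with*

$$
V^*(s_0)-V^e(s_0)\ge\frac{\gamma\,b_-}{24(1-\gamma)}
$$

*for every ensemble of $L\le\frac14\exp(\Phi_m(b_+)/432)$ Gaussian actors trained with arbitrary penalties whose prices lie in $[b_-,b_+]$. If $b_+/b_-\le\gamma/(24(1-\gamma))$, the problem can be chosen so that every member's critic is unimodal in every state, in the sense that it strictly decreases in $|a_j|$ for each coordinate on which it depends.*

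At $\gamma=0.99$ the last condition allows prices to differ by a factor of four. The unimodality concerns the critics that train the actors. The function $Q^*$ in this example is not unimodal.

## 5. Ensembles That Maximize Shannon, Tsallis and Rényi Entropy

We now find the critical size for the specific measures used by Chen and Peng, first for Gaussian actors and then for unrestricted ones.

### 5.1 Gaussian Actors

Proposition 4 (see Appendix D for proof) gives matching bounds. Recall that $q=1$ covers both Shannon and Rényi entropy.

**Proposition 4.** *Fix $q\ge1$ and $\theta\in(0,\gamma)$. For Gaussian actors, all $\alpha>0$ and all $L$,*

$$
\varepsilon_L(G_q)\le C\exp\big(C\alpha^{-2/(q+1)}\big)\,L^{-2/m}.\tag{3}
$$

*As $\alpha\to0$, we have $\log L_\theta(G_q)=\Theta(\alpha^{-2/(q+1)})$ and*

$$
\varepsilon_1(G_q)=\begin{cases}\Theta(\alpha\log(1/\alpha)),&q=1,\\ \Theta\big(\alpha^{2/(2+m(q-1))}\big),&q>1.\end{cases}
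$$

The same weight $\alpha$ produces different losses under different measures. To compare the measures at equal single-actor loss, we eliminate $\alpha$.

**Corollary 1.** *In the setting of Proposition 4, write $\varepsilon=\varepsilon_1(G_q)$. As $\alpha\to0$,*

$$
\log L_\theta(G_q)=\begin{cases}\Theta\big(\varepsilon^{-1}\log\varepsilon^{-1}\big),&q=1,\\ \Theta\big(\varepsilon^{-1-(m-1)(q-1)/(q+1)}\big),&q>1.\end{cases}
$$

*Hence Proposition 2 is tight in every dimension. Among these penalties, it is attained exactly by those with $q>1$ when $m=1$, and exactly by $q=1$ when $m\ge2$.*

For example, $m=8$ and $q=2$ give $\log L_\theta=\Theta(\varepsilon^{-10/3})$. A comparison made with one-dimensional actions therefore does not carry over to higher dimensions.

### 5.2 Actors with Unrestricted Densities

The exponential sizes above arise from Gaussian tails. To see what remains without them, let an actor choose any density on $[-1,1]^m$. In (1), replace $G(v)$ by $\alpha$ times the amount by which the actor's entropy falls short of that of the uniform density. Define $\varepsilon_L$ and $L_\theta$ as before. For Shannon entropy we obtain the leading term of the loss, including its constant (see Appendix E for proof).

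**Proposition 5.** *For unrestricted actors and Shannon entropy, as $\alpha\to0$ and uniformly in $L$,*

$$
\varepsilon_L=\alpha\left[\frac{m}{2(1-\gamma)}\log\frac1\alpha-\log L\right]_++O\Big(\alpha\log\log\frac1\alpha\Big).
$$

*In particular, $L_\theta=\alpha^{-(1-\theta)m/(2(1-\gamma))+o(1)}$.*

The size is now polynomial in $1/\alpha$, but its exponent contains $m/(1-\gamma)$. This is the dimension of an entire action sequence over the effective horizon, even though the ensemble selects afresh at every step. At $\gamma=0.99$, halving the loss takes $\alpha^{-25m+o(1)}$ actors.

Tsallis and Rényi entropy can give zero probability to actions that look unpromising. This property helped motivate the work of Chen and Peng, but it prevents recovery by selection (see Appendix F for proof).

**Proposition 6.** *Fix $\theta\in(0,\gamma)$ and a Tsallis or Rényi entropy of index above 1. For unrestricted actors and all sufficiently small $\alpha$, we have $\varepsilon_L\ge\theta\varepsilon_1>0$ for every $L$. Thus $L_\theta=\infty$.*

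## 6. Conclusions

We have determined the order of the logarithm of the ensemble size that an exactly trained Gaussian EAC needs to reduce a small worst-case loss. No entropy measure in our class avoids an exponential size. Shannon entropy is optimal in this sense for $m\ge2$, and Tsallis entropy is optimal for $m=1$.

These statements are worst-case and asymptotic, so they do not contradict the gains that Chen and Peng observed on benchmarks. They do show that the difficulty lies in the trained proposals. By Appendix D, $L$ untrained proposals from $N(0,I)$ already give loss $O(L^{-2/m})$. This supports mixing broad proposals with learned ones, as Van de Wiele et al. (2020) do. We leave open the rates for squashed Gaussians, whose entropy also depends on the mean.

## Appendix A

This appendix proves Proposition 1 and introduces two constructions used later. Throughout the appendices, $Z$ is standard normal.

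**Upper bound.** Put $K=10/(1-\gamma)$. Both $|V^*|$ and $|V_G|$ are at most $1/(1-\gamma)$, the latter because $G\ge0$ and $G(1)=0$. By B1 and B2, $Q^*$ and $Q_G$ have $K$-Lipschitz gradients in $a$. The gradient of $Q^*$ vanishes at $a^*(s)$, and $|Q^*|\le K/10$, so

$$
D(s,a):=V^*(s)-Q^*(s,a)\le\frac K2\min\{|a-a^*(s)|^2,1\}.\tag{4}
$$

Telescoping gives, for any policy $\pi$,

$$
V^*(s)-V^\pi(s)=\mathbb E_\pi\sum_{t\ge0}\gamma^tD(s_t,a_t).\tag{5}
$$

Let $t$ attain $b(G)$. The actor $N(a^*(s),t^2I)$ has expected gap plus penalty at most $Kmt^2/2+G(t^m)\le Km\,b(G)/2$ per step, and $V_G$ is at least its penalized value. Any member $\pi$ trained with $G$ satisfies $V^e\ge V^\pi\ge V_G$. Hence

$$
V^*-V^e\le V^*-V^\pi\le V^*-V_G\le C_0\,b(G),\qquad C_0=\frac{5m}{(1-\gamma)^2}.\tag{6}
$$

**The fork.** Take a smooth problem with a state $s_1$, and write $\Delta=V^*(s_1)-V_G(s_1)$. Add an absorbing state $s_2$ with constant reward $(1-\gamma)V^*(s_1)$, so that $V_G(s_2)=V^*(s_2)=V^*(s_1)$. Add a state $s_0$ with reward $r_0(a)$, which leads to $s_1$ with probability $\varphi(a)$ and to $s_2$ otherwise. Values at the old states do not change, and

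$$
Q^*(s_0,a)=\gamma V^*(s_1)+r_0(a),\qquad Q_G(s_0,a)=Q^*(s_0,a)-\gamma\Delta\,\varphi(a).\tag{7}
$$

Since $Q_\psi\le Q^*$, every ensemble satisfies

$$
V^*(s_0)-V^e(s_0)\ge\max r_0-\mathbb E\max_ir_0(a^i).\tag{8}
$$

Let $p(x)=\sin^2(\pi x/2)$ for $|x|\le1$ and $p(x)=1$ otherwise. Its derivative is $(\pi^2/2)$-Lipschitz. As $\pi^2<10$, B2 holds at $s_0$ for both choices $\varphi(a)=p(a_1)$ and $\varphi(a)=p((a_1+\frac12)_+)$.

For $x>0$, the probability $\Pr(|\mu+\sigma Z|>x)$ is minimized at $\mu=0$, uniquely so if $\sigma>0$. Integrating over level sets shows that $\mu=0$ minimizes $\mathbb Eh(\mu+\sigma Z)$ for every bounded even $h$ that is nondecreasing in $|x|$. For $h=p$ it is the unique minimizer, also when $\sigma=0$.

**The corridor.** This is a single absorbing state $s_1$ with reward $-\rho(a)$, where $\rho(a)=1-e^{-3|a|^2/2}$. It is smooth, and $V^*(s_1)=0$. A Gaussian with largest standard deviation $t\le1$ has

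$$
\mathbb E\rho\ge1-(1+3t^2)^{-1/2}\ge t^2/2,
$$

by concavity in $t^2$. Its penalty is at least $G(t^m)$. Therefore

$$
\Delta\ge\frac{b(G)}{2(1-\gamma)}.\tag{9}
$$

**Lower bound.** Attach a fork to the corridor with $\varphi(a)=p(a_1)$, $r_0=\delta\varphi$ and $\delta=\gamma b(G)/3$. This problem is smooth. Since $\delta<\gamma\Delta$, (7) forces $\mu_1=0$ at $s_0$. With probability at least $\Pr(|Z|\le1/3)>1/4$, the proposal has $p(a_1)\le1/4$. By (8), the loss is at least $3\delta/16=\gamma b(G)/16$. ∎

## Appendix B

This appendix builds a fork at which every trained Gaussian actor is narrow. For $b\in(0,1)$, put $\ell=\log(1/b)$ and

$$
g(x)=\log\frac{1+x^2/b}{1+x^2}.
$$

Direct calculation gives

$$
0\le g(x)\le\min\{\ell,x^2/b\},\quad 0\le xg'(x)\le2,\quad |g''|\le4/b,\quad g(x)\ge\ell-\log(1+x^{-2}).\tag{10}
$$

Let $w$ be one of

$$
w_{\rm per}(x)=\frac{\sin^2(\pi x)}{\pi^2},\qquad w_{\rm uni}(x)=4b\big(1-e^{-x^2/(4b)}\big).
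$$

Both satisfy $0\le w(x)\le x^2$ and $|w''|\le2$. Attach to any smooth problem the fork with

$$
\varphi(a)=p(a_1),\qquad r_0(a)=\delta p(a_1)-w(a_1)-\lambda g(a_2),\tag{11}
$$

where $\lambda\in\{0,3b/\ell\}$. If $m=1$, take $\lambda=0$ and omit the last term.

**Lemma 1.** *There is $b_0>0$ such that the following holds whenever $b(G)\le b\le b_0$ and $0<\delta<\gamma\Delta$. The extended problem is smooth. At $s_0$, every Gaussian actor trained with $G$ has $\mu_1=0$ and satisfies:*

1. *$\sigma_1^2\le6b$;*
2. *$\sigma_1^2\le24b/\ell$, if $m\ge2$ and $\lambda=3b/\ell$;*
3. *$\sigma_1^{q+1}\le4c_q\alpha$, if $\lambda=0$ and $G=G_q$ with $q\ge1$.*

*Proof.* Put $\kappa=\gamma\Delta-\delta>0$. By (6), both $\delta$ and $\kappa$ are at most $C_0b$. The gradient of $r_0$ has Lipschitz constant at most $\max\{2+5\delta,12/\ell\}$, and $|r_0|\le\pi^{-2}+O(b)$. Thus B1 holds for small $b$. For $|x|\ge1$ we have $p(x)=1$ and $w(x)\ge w(1)$. Together with $g\ge g(0)$, this gives B3.

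By (7), a trained actor at $s_0$ minimizes

$$
J=\mathbb Ew(a_1)+\kappa\,\mathbb Ep(a_1)+\lambda\,\mathbb Eg(a_2)+G(v).
$$

Every term is nonnegative and is minimized at mean zero. For $w_{\rm per}$ this follows from

$$
\mathbb Ew_{\rm per}(\mu+\sigma Z)=\frac{1-\cos(2\pi\mu)e^{-2\pi^2\sigma^2}}{2\pi^2},
$$

and for the other terms from Appendix A. As $\kappa>0$, we must have $\mu_1=0$. We may also set $\mu_2=0$ without losing optimality.

Compare with the centered actor whose standard deviations all equal a minimizer $t$ in the definition of $b(G)$. Since $t^2\le b$ and $p(x)\le3x^2$,

$$
\min J\le b+3C_0b^2+3b/\ell\le2b\tag{12}
$$

for small $b$.

*Claim 1.* Let $W(\sigma)=\mathbb Ew(\sigma Z)$, so that $W(\sigma_1)\le2b$.

For $w_{\rm uni}$, we have $W(\sigma)=4b\big(1-(1+\sigma^2/(2b))^{-1/2}\big)$. Hence $1+\sigma_1^2/(2b)\le4$, and

$$
\sigma_1W'(\sigma_1)=2\sigma_1^2\big(1+\sigma_1^2/(2b)\big)^{-3/2}\ge\sigma_1^2/4.
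$$

For $w_{\rm per}$, put $y=2\pi^2\sigma_1^2$. Then $e^{-y}\ge1-4\pi^2b\ge1/2$. Hence $W(\sigma_1)\ge\sigma_1^2e^{-y}\ge\sigma_1^2/2$, and $\sigma_1W'(\sigma_1)=2\sigma_1^2e^{-y}\ge\sigma_1^2$.

In both cases $\sigma_1^2\le6b$. Since $xp'(x)\ge0$, we also obtain

$$
\sigma_1\frac{\partial}{\partial\sigma_1}\big[\mathbb Ew(a_1)+\kappa\,\mathbb Ep(a_1)\big]\ge\frac{\sigma_1^2}4.\tag{13}
$$

*Claim 2.* The number $\mathbb E\log(1+Z^{-2})$ is finite. If $\sigma_2=1$, then (10) gives $J\ge3b(1-C/\ell)>2b$, contradicting (12). So $\sigma_2<1$.

We may therefore replace $(\sigma_1,\sigma_2)$ by $(\sigma_1e^{-h},\sigma_2e^h)$ for small $h\ge0$. The volume, and hence the penalty, is unchanged. Optimality, (10) and (13) give

$$
0\le\frac{dJ}{dh}\Big|_{h=0}\le-\frac{\sigma_1^2}4+\lambda\,\mathbb E[a_2g'(a_2)]\le-\frac{\sigma_1^2}4+\frac{6b}\ell.
$$

*Claim 3.* The penalty $G_q$ is strictly decreasing, with $G_q(0)=\infty$. Hence $\sigma_1>0$, and $\sigma_j=1$ for $j\ge2$. Claim 1 gives $\sigma_1<1$. Stationarity in $\sigma_1$ and (13) now yield $\sigma_1^2/4\le\alpha c_q\sigma_1^{1-q}$. ∎

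**Lemma 2.** *At the fork (11), suppose all $L$ actors have $\mu_1=0$ and $\sigma_1\le\bar\sigma$. For any $x\in(0,1)$ that makes both factors nonnegative,*

$$
V^*(s_0)-V^e(s_0)\ge\big(\delta(1-p(x))-w(1)\big)\big(1-2Le^{-x^2/(2\bar\sigma^2)}\big).
$$

*Proof.* We have $\max r_0\ge\delta-w(1)$, while $r_0(a)\le\delta p(x)$ if $|a_1|\le x$. By the Gaussian tail bound and a union bound, all proposals satisfy $|a_1|\le x$ with probability at least the second factor. Apply (8). ∎

## Appendix C

The two general lower bounds follow from Lemmas 1 and 2.

**Proof of Proposition 2.** Write $\varepsilon=\varepsilon_1(G)$ and $b=16\varepsilon/\gamma$. Proposition 1 gives $0<b(G)\le b$, and $b\le b_0$ when $\varepsilon$ is small. Let $u=(\theta/\gamma)^{1/3}<1$.

Choose a smooth problem with a state $s_1$ at which one trained actor loses more than $u\varepsilon$. By (6), $\Delta>u\varepsilon$. Attach the fork (11) with $w=w_{\rm per}$ and $\delta=u\gamma\varepsilon$, taking $\lambda=3b/\ell$ if $m\ge2$. Lemma 1 allows $\bar\sigma^2=24/\Phi_m(b)$.

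Choose $x\in(0,1)$ with $p(x)=1-u$. Since $w_{\rm per}(1)=0$, Lemma 2 gives a loss of at least $\delta u^2=\theta\varepsilon$ whenever

$$
L\le\frac{1-u}2\exp\Big(\frac{x^2}{2\bar\sigma^2}\Big).\tag{14}
$$

Finally, $\Phi_m(16\varepsilon/\gamma)\ge c\,\Phi_m(\varepsilon)$ for small $\varepsilon$. ∎

**Proof of Proposition 3.** Attach the fork (11) to the corridor, with $b=b_+$, $\delta=\gamma b_-/(3(1-\gamma))$, and $\lambda$ as above. By (9), $\delta<\gamma\Delta$ for each member's penalty. Lemma 1 applies to every member and allows $\bar\sigma^2=24/\Phi_m(b_+)$.

If $b_+/b_-\le\gamma/(24(1-\gamma))$, use $w_{\rm uni}$, for which $w(1)\le4b_+\le\delta/2$. Otherwise use $w_{\rm per}$, for which $w(1)=0$. Take $x=1/3$ in Lemma 2. The first factor is at least $\delta/4$, and the assumed bound on $L$ makes the second at least $1/2$. The loss is at least $\delta/8$, as claimed.

With $w_{\rm uni}$, each critic equals, up to an additive constant, $-w_{\rm uni}(a_1)-\kappa p(a_1)-\lambda g(a_2)$ at $s_0$, $-\rho(a)$ at $s_1$, and $0$ at $s_2$. These functions are unimodal in the stated sense. ∎

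## Appendix D

This appendix proves Proposition 4.

**One actor.** For small $\alpha$, elementary minimization gives

$$
b(G_1)=\frac{\alpha m}2\Big(1+\log\frac2{\alpha m}\Big).
$$

For $q>1$, the minimizer satisfies $t^{2+m(q-1)}=\alpha c_qm/2$, so $b(G_q)=\Theta(\alpha^{2/(2+m(q-1))})$. Proposition 1 gives the stated orders of $\varepsilon_1$.

**Lower bound on the critical size.** Repeat the proof of Proposition 2 with $\lambda=0$. By Claim 3 of Lemma 1, we can use $\bar\sigma^2=(4c_q\alpha)^{2/(q+1)}$ in (14). Thus $\log L_\theta\ge c\,\alpha^{-2/(q+1)}$ for small $\alpha$.

**Upper bound.** Consider a trained actor in any state of any smooth problem. All $\sigma_j$ are positive, since $G_q(0)=\infty$. Write $a_j=\mu_j+\sigma_jZ_j$. If $\sigma_j<1$, stationarity gives

$$
\alpha c_qv^{1-q}=-\sigma_j\,\mathbb E[Z_j\,\partial_jQ_G(s,a)]\le K\sigma_j^2.
$$

For the inequality, subtract from $\partial_jQ_G$ its value at $Z_j=0$, which is independent of $Z_j$, and use the Lipschitz bound. Since $v\le\sigma_j$, it follows that

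$$
\sigma_j\ge\sigma_{\min}:=\min\big\{1,(\alpha c_q/K)^{1/(q+1)}\big\}.
$$

On the unit ball about $a^*(s)$, every proposal therefore has density at least

$$
f=(2\pi)^{-m/2}\exp\big(-(1+2\sqrt m)^2/(2\sigma_{\min}^2)\big).
$$

For $t\le1$, all proposals miss the ball of radius $t$ about $a^*(s)$ with probability at most $e^{-cLft^m}$. Apply (4) and (5) to the rule that picks the proposal nearest to $a^*(s)$:

$$
V^*-V^e\le\frac{K}{2(1-\gamma)}\int_0^12t\,e^{-cLft^m}dt\le C(Lf)^{-2/m}.
$$

This proves (3). As $\log(1/\varepsilon_1)=O(\log(1/\alpha))$, it also gives $\log L_\theta\le C\alpha^{-2/(q+1)}$ for small $\alpha$. ∎

For proposals from $N(0,I)$, the same calculation holds with constant $f$ and gives loss $O(L^{-2/m})$.

**Full covariance.** Suppose actors may use any covariance $\Sigma\preceq I$, with $v=\sqrt{\det\Sigma}$. The upper bounds hold in an eigenbasis of $\Sigma$. By Hadamard's inequality, replacing $\Sigma$ by its diagonal does not decrease $v$. This preserves (9). At the forks of Appendices A and B, the critic is a sum of functions of single coordinates, so the replacement also preserves optimality and the law of $a_1$. The lower bounds follow unchanged.

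## Appendix E

This appendix proves Proposition 5. Let $\nu$ be the uniform probability on $[-1,1]^m$, and take densities with respect to $\nu$. Write $V_\alpha$ and $Q_\alpha$ for the penalized values. The penalty is $\alpha\int\pi\log\pi\,d\nu\ge0$, and the trained actor is $\pi=\exp((Q_\alpha-V_\alpha)/\alpha)$. Equations (4), (5), (7) and (8) remain valid. Put

$$
n=\frac m2\log\frac1\alpha,\qquad X=\frac n{1-\gamma}.
$$

**Upper bound.** Let $x=(V^*-V_\alpha)/\alpha$ and $y=(V^*-V^e)/\alpha$. As in (6), $0\le y\le x$. Also,

$$
\pi(a|s)=\exp\big(x(s)-D(s,a)/\alpha-\gamma Px(s,a)\big).
$$

Let $N_s$ be the part of the cube within distance $\sqrt\alpha$ of $a^*(s)$. Then $\nu(N_s)\ge ce^{-n}$, and $D\le K\alpha/2$ on $N_s$. Hence, for a constant $C_1$,

$$
1\ge\pi(N_s|s)\ge\exp\big(x(s)-\gamma\max x-n-C_1\big).
$$

At a state maximizing $x$, this gives $\max x\le X':=(n+C_1)/(1-\gamma)$. Substituting back, we obtain $\pi(N_s|s)\ge e^{x(s)-X'}$ in every state.

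Now let $s$ maximize $y$. If $x(s)\le X'-\log L+\log\log(1/\alpha)$, the same bound holds for $y(s)$ and we are done.

Otherwise $L\pi(N_s|s)\ge\log(1/\alpha)$, so all proposals miss $N_s$ with probability at most $\alpha$. By (4), $\mathbb E\min_iD(s,a^i)\le K\alpha$. Equation (2) then gives

$$
y(s)=\mathbb E\min_i\big[D(s,a^i)/\alpha+\gamma Py(s,a^i)\big]\le K+\gamma y(s).
$$

So $y(s)\le K/(1-\gamma)$. In both cases, $y\le[X-\log L]_++O(\log\log(1/\alpha))$.

**Lower bound.** Put $T=X-\log L-\log X$. If $T\le0$, there is nothing to prove. Since $\rho(a)\ge c|a|^2$ on the cube, the corridor satisfies

$$
\frac\Delta\alpha=-\frac1{1-\gamma}\log\int e^{-\rho/\alpha}d\nu\ge X-C.
$$

Let $h=\alpha T$ and $a^\circ=(3/4,0,\dots,0)$. Attach to the corridor the fork

$$
\varphi(a)=p\big((a_1+\tfrac12)_+\big),\qquad r_0(a)=h\Big(1-\frac{|a-a^\circ|^2}h\Big)_+^2.
$$

For small $\alpha$ we have $h\le1/16$. The gradient of $r_0$ is $8$-Lipschitz, so the problem is smooth.

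On $U=\{r_0>0\}$, we have $\varphi=1$ and $r_0\le h-|a-a^\circ|^2$. On $\{a_1\le-1/2\}$, which has measure $1/4$, (7) gives $Q_\alpha(s_0,\cdot)=0$. Using $\gamma X+n=X$, we obtain

$$
\pi(U|s_0)\le4e^{T-\gamma\Delta/\alpha}\int e^{-|a-a^\circ|^2/\alpha}d\nu\le Ce^{T-X}=\frac C{LX}.
$$

Thus some proposal lies in $U$ with probability at most $C/X$. By (8), the loss is at least $\alpha T(1-C/X)\ge\alpha(T-C)$. Since $\log X=O(\log\log(1/\alpha))$, this matches the upper bound. ∎

## Appendix F

This appendix proves Proposition 6. Keep the notation of Appendix E, and write $q>1$ for the index of either entropy. With $I(\pi)=\int\pi^qd\nu\ge1$, the Tsallis and Rényi penalties are respectively

$$
\alpha\,2^{-m(q-1)}\frac{I(\pi)-1}{q-1}\qquad\text{and}\qquad\frac\alpha{q-1}\log I(\pi).
$$

Both are coercive and weakly lower semicontinuous on the densities in $L^q(\nu)$, so trained actors exist.

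Differentiate the objective from a maximizer $\pi$ towards any other density in $L^q(\nu)$. This shows that $Q_\alpha-\tau\pi^{q-1}$ is almost everywhere at most some constant, with equality where $\pi>0$. Here

$$
0<\tau\le\frac{\alpha q}{q-1}\tag{15}
$$

for both penalties. In the Rényi case, $\tau=\alpha q/((q-1)I(\pi))$.

Let $\Delta^*$ be the supremum of $V^*-V_\alpha$ over smooth problems and states. Then $\varepsilon_1\le\Delta^*$. We need two facts as $\alpha\to0$.

First, $\Delta^*\to0$. The actor that is uniform on the part of the cube within distance $t$ of $a^*(s)$ gives $\Delta^*\le(Kt^2/2+\alpha C_t)/(1-\gamma)$, where $C_t$ does not depend on $\alpha$ or the problem. Let $\alpha\to0$ and then $t\to0$.

Second, $\Delta^*/\alpha\to\infty$. Otherwise, along some sequence $\alpha\to0$, the trained corridor actor would have $\mathbb E\rho=O(\alpha)$ and penalty $O(\alpha)$. The first bound places half its mass on a set of measure $O(\alpha^{m/2})$. Hölder's inequality then gives $I(\pi)\to\infty$, contradicting the second bound.

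Let $u=(\theta/\gamma)^{1/3}$, and choose a smooth problem and a state with $\Delta\ge u\Delta^*$. Attach the fork with

$$
\varphi(a)=p\big((a_1+\tfrac12)_+\big),\qquad r_0=u\gamma\Delta\,\varphi.
$$

By the first fact, it is smooth for small $\alpha$. By (7), its critic at $s_0$ is a constant minus $\kappa\varphi$, where $\kappa=(1-u)\gamma\Delta$. Every trained actor therefore satisfies

$$
\tau\pi^{q-1}=(\beta-\kappa\varphi)_+
$$

for some $\beta$. This density is constant on $\{\varphi=0\}$, a set of measure $1/4$, so $\beta\le4^{q-1}\tau$.

By (15) and the second fact, $\beta/\kappa\le1-u$ for small $\alpha$. Almost surely, every proposal then has $\varphi\le1-u$. For every $L$, (8) gives

$$
\varepsilon_L\ge u^2\gamma\Delta\ge\theta\Delta^*\ge\theta\varepsilon_1.
$$

Taking $L=1$ also shows that $\varepsilon_1\ge\theta\Delta^*>0$. ∎
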